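# Nearly Tight Lower Bounds for Smoothing Symmetric Positive Definite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error bounds of Chen and Mangasarian for smoothing a complementarity problem in $n$ variables contain the factor $\sqrt n$. We determine what can replace this factor for each symmetric positive definite matrix $M$, up to a logarithmic term. Let $\nu$ be the largest number of eigenvalues that a positive diagonal scaling $DMD$ can have in the interval $(1,2)$. We prove that every approximation to the solution map of the linear complementarity problem whose Jacobian is $L$-Lipschitz has uniform error at least $c\sqrt\nu/L$, in the norms defined by $M$. Gaussian averaging attains $C\sqrt{\nu\log 2\nu}/L$. Here $c$ and $C$ are absolute constants. The lower bound rests on a structure theorem: some Schur complement of $M$ has a principal submatrix of order proportional to $\nu$ that is close to the identity after diagonal scaling. As $L\to\infty$, both bounds extend to mixed problems and to projections onto polyhedra with linearly independent active constraints. For the Hilbert matrix $\nu$ has order $\log n$, whereas smoothing by any weighted central path has error at least $\sqrt n/(4L)$.

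## 1 Introduction

The linear complementarity problem (LCP)

$$0\le x\perp Mx+q\ge 0 \tag{1}$$

with a symmetric positive definite $M\in R^{n\times n}$ has a unique solution $x(q)$, which is piecewise linear in $q$. For $M=I$ it is given by the plus function, $x(q)=(-q)_+$. Chen and Mangasarian [4] smooth the plus function one component at a time, by convolution with a density of width $\beta$. For a bounded density the Jacobian then has a Lipschitz constant of order $1/\beta$, and the Euclidean error is of order $\sqrt n\,\beta$. The factor $\sqrt n$ passes into their residual bound and their bound on the distance to the solution [4, Lemma 3.1 and Theorem 3.2]. Can a smoothing that couples the components do better? If so, for which matrices, and by how much?

To make these questions precise, write $M=A^TA$ with $A$ square and put $z=-A^{-T}q$. Then

$$Ax(q)=\Pi(z),\qquad Mx(q)+q=A^T(\Pi(z)-z), \tag{2}$$

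where $\Pi$ is the Euclidean projection onto the cone $AR^n_+$. In these coordinates $x$ is measured by $\|x\|_M=(x^TMx)^{1/2}$, and $q$ by the dual norm. Define the *smoothing constant*

$$s(M)=\inf\Big\{L\sup_z\|P(z)-\Pi(z)\|\ :\ L>0,\ P\in LC^1_L\Big\},$$

where $LC^1_L$ is the class of differentiable maps $P:R^n\to R^n$ whose Jacobian is $L$-Lipschitz in the spectral norm. This number does not depend on the choice of $A$. Replacing $P(z)$ by $\beta P(z/\beta)$ shows that the infimal error at each $L$ is $s(M)/L$.

Let $\nu(M)$ be the largest number of eigenvalues of $DMD$ in $(1,2)$, counted with multiplicity, as $D$ ranges over the positive diagonal matrices. Our main result is that, for an absolute constant $c>0$ and every symmetric positive definite $M$,

$$c\sqrt{\nu(M)}\ \le\ s(M)\ \le\ \sqrt{\nu(M)\,(\log_2\nu(M)+14)}. \tag{3}$$

Neither side involves the dimension or the condition number.

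The closest earlier work that we know is that of Pfrommer et al. [11] on the parametric quadratic programs of model predictive control. They use one-dimensional lower bounds, as in [8], and show that barrier smoothing is optimal along some direction. They also note that randomized smoothing [6] is optimal up to constants that depend on the dimension. For fixed constraints, (3) identifies those constants for each matrix, up to the logarithm. Samakhoana and Grimmer [13] find optimal smoothings of sublinear functions and convex cones, but they smooth the function or the set, and not the projection. A qualitative precursor of our lower bounds is the obstruction to second-order uniform smoothing in Hilbert space found by Nemirovski and Semenov [10].

Our main tool is related to restricted invertibility [3, 14, 15], which extracts a well-conditioned principal submatrix of order proportional to the stable rank. Stable rank concerns the top of the spectrum. We start from a cluster of eigenvalues anywhere in the spectrum, and we use Schur complements as well as submatrices.

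In Section 2 we show that $s(I)=\sqrt n/16$, and that a Schur complement close to the identity obstructs smoothing. In Section 3 we find such an obstruction of order proportional to $\nu(M)$. In Section 4 we prove the upper bound in (3) and give examples. Section 5 treats mixed problems and polyhedra. In Section 6 we show that the central path pays the factor $\sqrt n$ for every matrix.

We use the following notation. All positive definite matrices are symmetric. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The submatrix of $M$ with rows $J$ and columns $B$ is $M_{JB}$. The columns of $A$ and $A^{-T}$ are $a_i$ and $a_i^*$, so that $a_i^Ta_j^*=\delta_{ij}$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Smoothing the Plus Function

We begin with $M=I$, where coupling the components brings no gain.

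**Proposition 2.1** *Let $P\in LC^1_L$ and $h=1/(2L)$. There is a point $t\in\{-h,0,h\}^n$ such that*

$$\|P(t)-(t)_+\|_p\ge \frac{n^{1/p}}{16L},\qquad 1\le p\le\infty.$$

*A componentwise map in $LC^1_L$ has exactly this uniform error for every $p$. In particular, $s(I)=\sqrt n/16$.*

**Proof** Fix all components of $t$ except $t_i$, and let $e(t_i)=P_i(t)-(t_i)_+$. The second difference of $P_i$ at $0$ with step $h$ is at most $Lh^2$, and that of the plus function is $h$. Hence

$$|e(-h)|+2|e(0)|+|e(h)|\ge h-Lh^2=\frac1{4L}.$$

Now let the $t_i$ be independent, taking the values $-h,0,h$ with probabilities $\frac14,\frac12,\frac14$. Then $E\|P(t)-(t)_+\|_1\ge n/(16L)$. Some $t$ satisfies this bound, and Hölder's inequality gives the other norms.

Zang's function [16], which is Example 2.4 of [4], equals $(t+\beta/2)^2/(2\beta)$ for $|t|\le\beta/2$ and $(t)_+$ elsewhere. Its derivative is $1/\beta$-Lipschitz, and it exceeds $(t)_+$ by an amount in $[0,\beta/8]$. Subtract $\beta/16$, take $\beta=1/L$, and apply the result to each component. □

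Thus the factors $n$, $\sqrt n$ and $1$ that enter [4, Lemma 3.1] through the uniform error are unavoidable. To transfer this fact to other matrices we need the following notions.

**Definition 2.1** *For disjoint index sets $B$ and $J$, with $B$ possibly empty, the matrix*

$$S=M_{JJ}-M_{JB}M_{BB}^{-1}M_{BJ}$$

*is a **minor** of $M$ of order $|J|$. For a positive diagonal $D$, the matrix $DSD$ is a **scaled minor**. A positive definite $S$ is **nearly orthogonal** if $\|S^{1/2}-I\|\le\frac1{48}$ and $\|S^{-1/2}-I\|\le\frac1{48}$.*

By the quotient formula for Schur complements, a minor of a minor is a minor, and the same holds for scaled minors. The inverse of a principal submatrix of $M^{-1}$ is a minor of $M$.

**Lemma 2.1** *Let $M$ be positive definite.*

*(1) An interval $[t,2t)$ or $(t,2t]$ contains at most $\nu(M)$ eigenvalues of any $DMD$.*

*(2) $\nu(M^{-1})=\nu(M)$.*

*(3) $\nu(S)\le\nu(M)$ for every scaled minor $S$ of $M$.*

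**Proof** A finite subset of either interval in (1) can be moved into $(1,2)$ by a scalar factor, which can be absorbed in $D$. Part (2) follows from $(DMD)^{-1}=D^{-1}M^{-1}D^{-1}$. For a principal submatrix, (3) follows by letting the remaining entries of $D$ tend to zero, since $(1,2)$ is open. Part (2) then extends (3) to Schur complements. □

**Proposition 2.2** *Suppose that $M$ has a nearly orthogonal scaled minor of order $m$. There is a number $R$, depending only on $M$, such that for every $L>0$ and $P\in LC^1_L$,*

$$\max_{\|z\|\le R/L}\|P(z)-\Pi(z)\|\ge\frac{\sqrt m}{32L}.$$

**Proof** Let the scaled minor $S$ come from the sets $B$ and $J$, and let $O$ contain the other indices. Let $\mathcal E$ be the orthogonal complement of $\mathrm{span}\{a_i:i\in B\}$ in $\mathrm{span}\{a_i:i\in B\cup J\}$. For $j\in J$, let $b_j$ be the orthogonal projection of $a_j$ on $\mathcal E$. The Gram matrix of the $b_j$ is the unscaled minor. We may therefore choose orthonormal coordinates in $\mathcal E$ in which the $b_j$ generate the cone $S^{1/2}R^m_+$. Let $\pi$ be the projection of $\mathcal E$ onto this cone.

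For $t\in R^m$ put $t'=S^{1/2}(t)_+-S^{-1/2}(-t)_+$. By (1) and (2), $\pi(t')=S^{1/2}(t)_+$. Since $\pi$ is nonexpansive,

$$\|\pi(t)-(t)_+\|\le\|t-t'\|+\|(S^{1/2}-I)(t)_+\|\le\frac{\|t\|}{16}. \tag{4}$$

Put $z_\tau=\tau\sum_{i\in B}a_i-\tau\sum_{i\in O}a_i^*$. We claim that, for $t\in\mathcal E$,

$$\Pi(z_\tau+t)=\tau\sum_{i\in B}a_i+\pi(t) \tag{5}$$

whenever $\tau\ge R_0\|t\|$, where $R_0$ depends only on $M$. In the basis $\{a_i\}$, the right side has coefficients $\tau+O(\|t\|)$ on $B$, the nonnegative coefficients of $\pi(t)$ on $J$, and zero on $O$. Subtracting $z_\tau+t$ from it gives

$$\pi(t)-t+\tau\sum_{i\in O}a_i^*.$$

The inner product of this vector with $a_i$ is zero for $i\in B$ and $\tau+O(\|t\|)$ for $i\in O$. For $i\in J$ it is $b_i^T(\pi(t)-t)$, which is nonnegative and complementary to the $i$th coefficient. Thus (1) holds, and this proves (5).

Take $\tau=R_0\sqrt m/(2L)$. The $\mathcal E$-component of $P(z_\tau+t)$, as a function of $t\in\mathcal E$, has an $L$-Lipschitz Jacobian. By Proposition 2.1 it differs from $(t)_+$ by at least $\sqrt m/(16L)$ at some $t$ with $\|t\|\le\sqrt m/(2L)$. By (4) it differs there from $\pi(t)$ by at least $\sqrt m/(32L)$. By (5), $\pi(t)$ is the $\mathcal E$-component of $\Pi(z_\tau+t)$. □

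## 3 A Lower Bound for the Linear Complementarity Problem

We now look for large nearly orthogonal scaled minors. For a positive definite $H$ with eigenvalues $\lambda_j$, let

$$W(H)=\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}.$$

This is a soft count of the eigenvalues near $1$. The key step reduces the order of the matrix to a constant multiple of this count, however large the order was at first. Its proof, which conditions a determinantal distribution, is in the Appendix.

**Lemma 3.1** *Every positive definite $H_0$ has a scaled minor $H$, of some order $m$, such that*

$$W(H)\ge W(H_0)/8\qquad\text{and}\qquad W(H)\ge m/320.$$

We also use two published column selection theorems.

**Lemma 3.2** *Let $G\ne0$ be a matrix with $m$ columns, and let $0<\epsilon<1$.*

*(1) [14, Theorem 2] There are at least $\lfloor\epsilon^2\|G\|_F^2/\|G\|^2\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $(1-\epsilon)^2\|G\|_F^2/m$.*

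*(2) [15, Corollary 1.2] There are at least $\lfloor\epsilon^2\|G\|_F^2/(9\|G\|^2)\rfloor$ columns which, normalized to unit length, form a matrix with all singular values in $[1-\epsilon,1+\epsilon]$.*

**Theorem 3.1** *For every positive definite $M$, the largest order of a nearly orthogonal scaled minor lies between $c\,\nu(M)$ and $\nu(M)$.*

**Proof** A nearly orthogonal $S$ has condition number less than $2$, so $\nu(S)$ equals its order. Lemma 2.1 gives the upper bound.

For the lower bound, choose $H_0=DMD$ with $\nu=\nu(M)$ eigenvalues in $(1,2)$. Then $W(H_0)\ge2\nu/9$. Let $H$ and $m$ be given by Lemma 3.1. Each term of $W$ is at most $1/4$, so $m\ge4W(H)\ge\nu/9$.

Put $\Lambda=640$. Let $r$ be the number of eigenvalues of $H$ in $[\Lambda^{-1},\Lambda]$, and $k$ the number in $[\Lambda^{-1},\infty)$. Since

$$\frac m{320}\le W(H)\le\frac r4+\frac m{640},$$

we have $r\ge m/160\ge\nu/1440$. A nearly orthogonal scaled minor of order one always exists, so we may assume that $\nu$, and hence $r$, exceeds any fixed constant.

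Let $G$ be the orthogonal projector onto the eigenvectors of the $k$ largest eigenvalues of $H$. Then $H\succeq G/\Lambda$. Apply Lemma 3.2(1) to $G$ with $\epsilon^2=1-r/(2k)$, for which $1-\epsilon\ge r/(4k)$. We obtain a set $T$ with $|T|\ge\lfloor k-r/2\rfloor$ and

$$G_{TT}\succeq\frac{r^2}{16km}I\succeq\Lambda^{-2}I.$$

Hence $H_{TT}\succeq\Lambda^{-3}I$. By interlacing, $H_{TT}$ has at most $k-r$ eigenvalues above $\Lambda$. It therefore has at least $\lfloor r/2\rfloor$ eigenvalues not exceeding $\Lambda$, and

$$\frac{\mathrm{tr}\,(H_{TT})^{-1}}{\|(H_{TT})^{-1}\|}\ge\Lambda^{-4}\lfloor r/2\rfloor.$$

Now apply Lemma 3.2(2) to $(H_{TT})^{-1/2}$ with $\epsilon=1/49$. It gives a principal submatrix of $(H_{TT})^{-1}$, of order at least $c\nu$, that is nearly orthogonal when scaled to unit diagonal. The inverse of this scaled matrix is also nearly orthogonal. It is a scaled minor of $H_{TT}$, and so of $M$. □

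Combining Theorem 3.1 with Proposition 2.2 gives the lower bound in (3).

**Theorem 3.2** *For every positive definite $M$ we have $s(M)\ge c\sqrt{\nu(M)}$. More precisely, every $P\in LC^1_L$ has error at least $c\sqrt{\nu(M)}/L$ at some point of norm at most $R/L$, where $R$ depends only on $M$.*

## 4 A Nearly Optimal Smoothing

We show next that nearly orthogonal minors are the only obstruction, up to a logarithm. Let $g$ be a standard Gaussian vector in $R^n$ and define

$$P_\beta(z)=E\,\Pi(z+\beta g),\qquad\beta>0.$$

This is the randomized smoothing of [6]. For $A=I$ it is the smooth plus function of [4] generated by the normal density.

The Jacobian of $\Pi$ is almost everywhere an orthogonal projector. Thus $\nabla P_\beta$ is symmetric, and for a unit vector $u$ the number $u^T\nabla P_\beta(z)u$ is the mean of a function with values in $[0,1]$. The total variation distance between $z+\beta g$ and $z'+\beta g$ is at most $\|z-z'\|/(\beta\sqrt{2\pi})$. Consequently

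$$P_\beta\in LC^1_L,\qquad L=\frac1{\beta\sqrt{2\pi}}. \tag{6}$$

The usual estimate of the error is $\beta E\|g\|\le\beta\sqrt n$. We improve it by combining the nonnegativity in (1) with Gaussian concentration, a familiar tool for projections onto cones [1].

**Lemma 4.1** *If $\varphi$ is a $1$-Lipschitz real function of $g$, then $\mathrm{Var}\,\varphi\le\min\{1,\,5E|\varphi|\}$.*

**Proof** Let $\psi=\varphi-E\varphi$ and $v=E\psi^2$. The Gaussian Poincaré inequality $\mathrm{Var}\,f\le E\|\nabla f\|^2$ gives $v\le1$ and $\mathrm{Var}(\psi^2)\le4v$. Hence $E\psi^4\le5v$. By Hölder's inequality,

$$v^3\le(E|\psi|)^2E\psi^4\le20v\,(E|\varphi|)^2.\qquad\square$$

**Theorem 4.1** *Let $M$ be positive definite and $\nu=\nu(M)$. For every $z$, the vectors $\bar x=A^{-1}P_\beta(z)$ and $\bar y=A^T(P_\beta(z)-z)$ are positive, and*

$$\|P_\beta(z)-\Pi(z)\|^2\le\bar x^T\bar y\le4\beta^2\nu(\log_2\nu+14). \tag{7}$$

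*Consequently the upper bound in (3) holds.*

**Proof** By homogeneity we may take $\beta=1$. Let

$$\xi=\Pi(z+g),\qquad\eta=\xi-z-g,\qquad x=A^{-1}\xi,\qquad y=A^T\eta.$$

Then $x,y\ge0$ and $\xi^T\eta=x^Ty=0$. The means of $x$ and $y$ are $\bar x$ and $\bar y$. They are positive because each of the events $x>0$ and $y>0$ has positive probability. Both $\xi$ and $\eta$ are $1$-Lipschitz in $g$, since $-\eta$ is the projection of $z+g$ onto the polar cone.

Put $V=\bar x^T\bar y$, and let $(x^0,y^0)$ be the exact complementary pair at $z$. The first inequality of (7) follows from

$$\|P_1(z)-\Pi(z)\|^2=(\bar x-x^0)^T(\bar y-y^0)=V-\bar x^Ty^0-\bar y^Tx^0\le V.$$

For the second, choose $D=\mathrm{diag}(\sqrt{\bar x_i/\bar y_i})$. The nonnegative random vectors $D^{-1}x$ and $Dy$ then have a common mean $v$, with $\|v\|^2=V$. Write the singular value decomposition

$$AD=\sum_j\sqrt{\lambda_j}\,e_jf_j^T,$$

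where the $\lambda_j$ are the eigenvalues of $DMD$. The coordinates $\xi_j=e_j^T\xi$ and $\eta_j=e_j^T\eta$ satisfy

$$\xi_j=\sqrt{\lambda_j}\,f_j^TD^{-1}x,\qquad\eta_j=\frac{f_j^TDy}{\sqrt{\lambda_j}}.$$

By nonnegativity, $E|f_j^TD^{-1}x|\le\sum_i|(f_j)_i|v_i\le\sqrt V$, and the same bound holds for $Dy$. Therefore

$$E|\xi_j|\le\sqrt{\lambda_jV},\qquad E|\eta_j|\le\sqrt{V/\lambda_j}.$$

Let $\mu_j=\min\{\lambda_j,1/\lambda_j\}$. Since $V=(E\xi)^T(E\eta)$ and $\xi^T\eta=0$, the Cauchy–Schwarz inequality and Lemma 4.1 give

$$V=-\sum_j\mathrm{Cov}(\xi_j,\eta_j)\le\sum_j\min\{1,(25V\mu_j)^{1/4}\}.$$

By Lemma 2.1, for each integer $k\ge0$ at most $2\nu$ of the $\mu_j$ lie in $(2^{-k-1},2^{-k}]$. Splitting the sum at $k_0=\lceil\log_2(1+25V)\rceil$, we get

$$V\le2\nu\Big(k_0+\sum_{k\ge0}2^{-k/4}\Big)\le2\nu\big(\log_2(1+25V)+8\big).$$

Put $r=V/\nu$. We have $1+25V\le\nu(1+25r)$, and $2\log_2(1+25r)\le r/2+12$ for all $r\ge0$. Hence $r\le r/2+2\log_2\nu+28$, which proves (7). Together with (6), this gives $s(M)^2\le\frac2\pi\nu(\log_2\nu+14)$. □

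The theorem also applies to the nonlinear problem $0\le x\perp F(x)\ge0$, with $M$ serving as the metric in the projection equation, as in [7]. Any solution of

$$Ax=P_\beta(Ax-A^{-T}F(x))$$

has $\bar x=x$ and $\bar y=F(x)$. It is therefore strictly feasible, and $x^TF(x)$ obeys the bound (7). If $F$ is strongly monotone with modulus $k$ in the norm $\|\cdot\|_M$ and $x^*$ is the exact solution, then $k\|x-x^*\|_M^2\le x^TF(x)$. This is the counterpart of [4, Theorem 3.2], with a factor of order $\sqrt{\nu\log2\nu}$ in place of $\sqrt n$.

We now estimate $\nu$ for several classes of matrices.

**Example 4.1 Sparse Matrices**
If each row of $M$ has at most $d$ nonzero off-diagonal entries, then $M$ has a diagonal principal submatrix of order at least $n/(d+1)$. Hence $\nu(M)\ge n/(d+1)$. For a five-point discretization of the obstacle problem, no smoothing improves the order $\sqrt n$.

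**Example 4.2 Cauchy and Hilbert Matrices**
Let $M_{ij}=1/(\alpha_i+\alpha_j)$ with distinct positive nodes $\alpha_i$. Suppose that the nodes occupy exactly $r$ of the intervals $[4^k,4^{k+1})$, where $k$ is an integer. Then

$$r/5\le\nu(M)\le r. \tag{8}$$

For the upper bound we use the displacement argument of [2]. For $b>0$ let $\rho_b(\alpha)=(\alpha-b)/(\alpha+b)$. Then

$$\frac{1-\rho_b(\alpha_i)\rho_b(\alpha_j)}{\alpha_i+\alpha_j}=\frac{2b}{(\alpha_i+b)(\alpha_j+b)}.$$

Apply this identity successively with $b=2\cdot4^k$, once for each occupied interval. On that interval $|\rho_b|\le1/3$, and elsewhere $|\rho_b|<1$. It follows that any $H=DMD$ differs from $\Delta H\Delta$ by a matrix of rank at most $r$, where $\Delta$ is diagonal and $\|\Delta\|\le1/3$. With the eigenvalues in decreasing order, $\lambda_{j+r}(H)\le\lambda_j(H)/9$. Hence $\nu(M)\le r$.

For the lower bound, take one node from every fifth occupied interval and scale the resulting principal submatrix to unit diagonal. An entry at distance $p$ from the diagonal is at most $4\cdot32^{-p}$. By Gershgorin's theorem the eigenvalues lie in $(2/3,4/3)$, and Lemma 2.1 completes the proof of (8).

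The Hilbert matrix has $\alpha_i=i-\frac12$, so $r$ has order $\log n$. For this matrix and $n\ge3$,

$$c\sqrt{\log n}\le s(M)\le C\sqrt{\log n\,\log\log n}.$$

**Example 4.3 Matrices of Given Condition Number**
If $M$ has condition number at most $\kappa$, the pigeonhole principle gives $\nu(M)\ge n/(1+\log_2\kappa)$. Since also $\nu(M)\ge1$,

$$s(M)\ge c\Big(1+\sqrt{n/\log2\kappa}\Big). \tag{9}$$

This bound is attained up to a constant for all $n$ and $\kappa\ge1$. Let $G$ be the Cauchy matrix of order $m$ with $\alpha_i=m+i$. After a common rescaling its nodes lie in $[1,4)$, so $\nu(G)=1$. We have $\mathrm{tr}\,G\le1/2$, and Cauchy's determinant formula gives

$$(G^{-1})_{ii}=2\alpha_i\prod_{j\ne i}\Big(\frac{\alpha_i+\alpha_j}{\alpha_i-\alpha_j}\Big)^2\le4m\Big(\frac{(8m)^{m-1}}{(m-1)!}\Big)^2\le4m\,64^{m-1}e^{2m}.$$

The condition number of $G$ is thus at most $\mathrm{tr}\,G\cdot\mathrm{tr}\,G^{-1}\le1000^m$. Take $m=\max\{1,\lfloor\log_{1000}\kappa\rfloor\}$. Let $M$ be the direct sum of $\lceil n/m\rceil$ such blocks, each of order at most $m$ and scaled to unit norm. Its condition number is at most $\kappa$. The map $P_\beta$ acts on each block separately, so by (7) its squared error is at most $56\beta^2\lceil n/m\rceil$. This matches (9).

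## 5 The Mixed Complementarity Problem

Consider a nonempty polyhedron $K=\{z:b_i^Tz\ge\gamma_i,\ i=1,\dots,p\}$ with unit normals $b_i$ and $p\ge1$. Assume that the active normals are linearly independent at every point of $K$. Call $T$ an *active set* if it is nonempty and is the set of constraints active at some point of $K$. Define

$$\nu(K)=\max_T\ \nu\big((b_i^Tb_j)_{i,j\in T}\big),$$

where $T$ ranges over the active sets. Let $\varepsilon(L)$ be the infimal uniform error with which maps in $LC^1_L$ approximate the projection $\Pi_K$. Homogeneity is now lost, so the result is asymptotic.

**Theorem 5.1** *Under the above assumptions, with $\nu=\nu(K)$,*

$$c\sqrt\nu\le\liminf_{L\to\infty}L\varepsilon(L)\le\limsup_{L\to\infty}L\varepsilon(L)\le\sqrt{\nu(\log_2\nu+14)}.$$

**Proof** For an active set $T$, let $K_T$ be defined by the constraints in $T$ alone. It is a translate of the orthogonal sum of a subspace and a simplicial cone. The generators of this cone have Gram matrix inverse to $(b_i^Tb_j)_{i,j\in T}$, and so have the same value of $\nu$. Theorem 3.2 applies to $K_T$ after restricting and projecting to the span of the cone. Theorem 4.1 applies because Gaussian averaging is exact on the subspace.

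Choose a maximizing $T$ and a point $v\in K$ whose active set is $T$. The sets $K$ and $K_T$ coincide near $v$, and so do their projections. For large $L$ this neighborhood contains the ball of radius $R/L$ in Theorem 3.2. This proves the lower bound.

If a set of constraints is contained in no active set, the sum of its slacks has a positive minimum on $K$, because a feasible linear program that is bounded below attains its value. Hence there is a $\rho>0$ such that, at every $v\in K$, the constraints with slack at most $\rho$ are contained in some active set $T$.

Given $z$, choose such a $T$ for $v=\Pi_K(z)$. The sets $K$ and $K_T$ coincide within distance $\rho$ of $v$. If $\|z'-z\|<\rho$, then $\Pi_K(z')$ lies in this open ball and locally minimizes the distance to $z'$ over $K_T$. It therefore equals $\Pi_{K_T}(z')$. The Gaussian smoothing errors of $\Pi_K$ and $\Pi_{K_T}$ at $z$ thus differ by at most

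$$2\beta\,E\big[\|g\|\,1_{\{\beta\|g\|\ge\rho\}}\big]=o(\beta),$$

uniformly in $z$. The argument for (6) holds for $\Pi_K$, and (7) gives the upper bound. □

For the mixed complementarity problem with $F(x)=Mx+q$, $M$ positive definite, and bounds $l<u$, the solution satisfies $Ax(q)=\Pi_K(z)$ with $K=A[l,u]$. The normals are multiples of $\pm a_i^*$, and changes of sign do not affect the spectra of their scaled Gram matrices. By Lemma 2.1, Theorem 5.1 holds with

$$\nu=\nu\big((M^{-1})_{TT}\big),$$

where $T$, assumed nonempty, is the set of variables with at least one finite bound.

## 6 Relation to the Interior Point Method

The Chen–Harker–Kanzow–Smale member of the class in [4] replaces complementarity by $x_iy_i=\beta^2$, which defines the central path [4, Section 5]. More generally, fix weights $\omega_i>0$ and let $P^\omega(z)=Ax$, where $x$ is the unique solution of

$$x>0,\qquad y=A^T(Ax-z),\qquad x_iy_i=\omega_i,\quad i=1,\dots,n.$$

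No choice of weights benefits from a small value of $\nu(M)$.

**Proposition 6.1** *For every positive definite $M$ and every $\omega>0$, if $P^\omega\in LC^1_L$, then*

$$\|P^\omega(0)-\Pi(0)\|\ge\frac{\sqrt n}{4L}.$$

**Proof** At $z=0$ we have $\Pi(0)=0$ and $\|Ax\|^2=x^Ty=\sum_j\omega_j$. Let $\omega_i$ be the smallest weight. It suffices to show that $L\ge1/(4\sqrt{\omega_i})$.

Positive scaling of the columns of $A$ does not change $P^\omega$, so assume $\|a_i\|=1$. At $z=ta_i-\tau\sum_{j\ne i}a_j^*$ we have

$$\|Ax\|^2-t\,a_i^TAx+\tau\sum_{j\ne i}x_j=\sum_j\omega_j.$$

As $\tau\to\infty$ with $t$ fixed, $x$ stays bounded and $x_j\to0$ for $j\ne i$. The equation $x_i(a_i^TAx-t)=\omega_i$ then gives

$$a_i^TP^\omega(z)\longrightarrow\tfrac12\Big(t+\sqrt{t^2+4\omega_i}\Big).$$

Second differences in $t$ with step $h$ are at most $Lh^2$, and this bound passes to the limit. The second derivative of the limit at $t=0$ is $1/(4\sqrt{\omega_i})$. □

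For the Hilbert matrix, the uniform error of every weighted central path smoothing therefore exceeds that of $P_\beta$, at the same Lipschitz constant, by a factor of at least $c\sqrt{n/(\log n\log\log n)}$.

## 7 Conclusion

For symmetric positive definite problems, the number of variables in the smoothing error bounds can be replaced by $\nu\log2\nu$, and it cannot be replaced by anything of smaller order than $\nu$. In particular, a family of such problems has bounded smoothing constants exactly when its nearly orthogonal scaled minors have bounded order. We do not know whether the logarithm in (3) is needed, and we have not optimized the small constant $c$. The results concern approximation only: $P_\beta$ is an average of exact solutions, and we do not claim that it is cheap to evaluate. An inexpensive smoothing of the same accuracy, and an analogue of (3) for nonsymmetric matrices, remain to be found.

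## Appendix

We prove Lemma 3.1. Associate with a positive definite $H$ a random $0$–$1$ vector $X$ whose support is $T$ with probability

$$\frac{\det H_{TT}}{\det(I+H)}.$$

With $Q=H(I+H)^{-1}$, it is known that $EX_i=Q_{ii}$ and $\mathrm{Cov}(X_i,X_j)=-Q_{ij}^2$ for $i\ne j$ [9, Section 2]. The formula for the probabilities also shows the following.

- Conditioning on $X_i=0$ replaces $H$ by the principal submatrix without $i$.
- Conditioning on $X_i=1$ replaces $H$ by the Schur complement of $H_{ii}$.
- Multiplying the probabilities by $\theta^{X_i}$ and renormalizing scales row and column $i$ by $\sqrt\theta$.

Put $N=\sum_iX_i$ and

$$u_i=\mathrm{Var}\,X_i,\qquad w_i=\mathrm{Cov}(X_i,N)=(Q-Q^2)_{ii},\qquad U(H)=\sum_iu_i.$$

Then $u_i>0$, $w_i>0$ and $\mathrm{Var}\,N=\sum_iw_i=W(H)$. For the empty matrix we set $U=W=0$.

Tracking covariances as coordinates are revealed is an idea from correlation rounding [12] and localization schemes [5]. We use it first to reduce $U$ and then to reduce the order, each time keeping a fixed fraction of $W$.

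**Lemma A.1** *Every positive definite $H_0$ has a minor $H_1$ with $W(H_1)\ge W(H_0)/2$ and $U(H_1)\le40\,W(H_1)$.*

**Proof** Let $w$ be the largest value of $W$ on the finitely many minors of $H_0$. The function

$$f(U)=\frac w2\Big(1-\Big(1+\frac Uw\Big)^{-1/2}\Big),\qquad U\ge0,$$

is increasing and concave, with $0\le f<w/2$. Choose a minor $H_1$, the empty one allowed, that maximizes $W-f(U)$. The maximum exceeds $w/2$, so $H_1$ is nonempty and $w/2<W(H_1)\le w$. From now on $X,u_i,w_i,U,W$ refer to $H_1$.

Revealing $X_i$ produces a random minor $H'$. Since $X_i$ takes only two values, the law of total variance gives

$$EW(H')=W-\frac{w_i^2}{u_i},\qquad EU(H')\le U-u_i.$$

By maximality and Jensen's inequality,

$$W-f(U)\ge W-\frac{w_i^2}{u_i}-f(U-u_i).$$

By concavity, $w_i^2/u_i\ge u_if'(U)$, that is, $w_i\ge u_i\sqrt{f'(U)}$. Summing over $i$, we obtain

$$w\ge W\ge\frac U2\Big(1+\frac Uw\Big)^{-3/4}.$$

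The right side increases with $U$ and exceeds $w$ at $U=20w$, because $21^3<10^4$. Therefore $U\le20w\le40W$. □

**Proof of Lemma 3.1**

Take $H_1$ from Lemma A.1, and let $X,Q,u_i,w_i,U,W$ refer to it. Let the $Z_i$ be Bernoulli variables with means $Q_{ii}$, independent of each other and of $X$. Put $Y_i=X_i+Z_i$.

Observing $Y_i=0$ or $Y_i=2$ determines $X_i$. Observing $Y_i=1$ reweights the distribution of $X$ by $((1-Q_{ii})/Q_{ii})^{X_i}$. Hence, given any collection of the $Y_i$, the undetermined components of $X$ have the distribution associated with a scaled minor of $H_1$. In every such conditional distribution,

$$\mathrm{Cov}(X_i,X_j)\le0\quad(i\ne j),\qquad\mathrm{Cov}(X_j,N)\ge0. \tag{10}$$

Let $H_Y$ be the scaled minor obtained by observing all of $Y$. Its order $m_Y$ is the number of indices with $Y_i=1$, so

$$Em_Y=2U\le80W.$$

We claim that, for every $i$,

$$E\,\mathrm{Cov}(X_i,N\mid Y)\ge w_i/2. \tag{11}$$

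The left side does not depend on the order of observation, so observe $Y_i$ first. With probability $2u_i$ it equals $1$, and then $X_i$ has conditional variance $1/4$. The distribution of $X$ given $X_i$ is unchanged, so the difference $E[N\mid X_i=1]-E[N\mid X_i=0]$ is still $w_i/u_i$. Thus

$$E\,\mathrm{Cov}(X_i,N\mid Y_i)=2u_i\cdot\frac14\cdot\frac{w_i}{u_i}=\frac{w_i}2.$$

Now observe the other $Y_j$ one at a time, taking all moments in the current conditional distribution. Since $Y_j$ depends on $X$ only through the binary variable $X_j$, every function $\varphi$ of $X$ satisfies

$$E[\varphi\mid Y_j]=E\varphi+\frac{\mathrm{Cov}(\varphi,X_j)}{\mathrm{Var}\,X_j}\big(E[X_j\mid Y_j]-EX_j\big).$$

Apply this to $X_i$ and to $N$. By (10), the covariance of $E[X_i\mid Y_j]$ and $E[N\mid Y_j]$ is nonpositive. The law of total covariance then gives $E\,\mathrm{Cov}(X_i,N\mid Y_j)\ge\mathrm{Cov}(X_i,N)$. This proves (11).

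Summing (11) over $i$ gives $EW(H_Y)=E\,\mathrm{Var}(N\mid Y)\ge W/2$. Therefore

$$E\Big[W(H_Y)-\frac{m_Y}{320}\Big]\ge\frac W4\ge\frac{W(H_0)}8.$$

Choose an outcome $Y$ for which the quantity in brackets is at least its mean. Then $H=H_Y$ satisfies both inequalities of the lemma. □
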